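# A Deterministic Analysis of the Efficiency of Simultaneous Perturbations on Convex Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We give deterministic conditions on the perturbations under which simultaneous perturbation stochastic approximation keeps, up to a logarithm, the dimension-free rate that random perturbations achieve in expectation. The objectives are convex, with Hessians bounded by a matrix $H$ of trace at most $\tau$. For each $H$, with high probability, one Bernoulli path of length $N$ gives a mean squared gradient of $O(\tau\log N/N)$ times the initial gap, plus an error term. This holds for all such objectives at once, even those chosen after seeing the path. For Bernoulli paths and constant step-sizes, neither the logarithm nor convexity can be dropped. We then assume a Polyak–Łojasiewicz inequality with constant $\tau/\kappa$ and geometrically decaying errors. Every sign sequence whose correlations vanish up to order $C\log\kappa$ then halves the error, asymptotically, every $O(\kappa\log\kappa)$ measurements, for all $H$ at once. We exhibit such a sequence explicitly.

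## 1. Introduction

In dimension $p$, a Kiefer–Wolfowitz (KW) iteration uses $2p$ measurements, while Spall's *simultaneous perturbation stochastic approximation* (SPSA) [15] uses two. Wang and Chong [18] proposed to explain this saving through properties of individual sample paths. They characterized convergence, but their condition couples the perturbations to the unknown gradients along the trajectory. They left open which properties of a path make the algorithm efficient. Later work obtained convergence from deterministic perturbations [13, 14], including Hadamard cycles [3] and sinusoids [6]. To our knowledge, none of it proves a dimension-free rate.

For random perturbations, such rates are now known: the trace of the Hessian takes the place of the dimension [1, 8, 12, 19]. These results fix the objective first and use the independence of each perturbation from the current gradient. Peng, Tang and Jia [12] point out that such guarantees need not survive once the random seed is fixed. On nonconvex objectives they prove dimension-dependent lower bounds for all deterministic methods.

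In this paper we show that convexity can replace independence. For convex objectives with a common Hessian bound $H$, and for the unmodified recursion, we prove the following.

- Matrix inequalities involving only $H$ and the perturbations imply the descent estimate of the exact gradient method (Theorem 1).
- Bernoulli paths satisfy these inequalities at the cost of one logarithm (Theorem 2). For these paths and constant step-sizes, the logarithm is necessary (Theorem 4).
- Under a Polyak–Łojasiewicz inequality, and with geometrically decaying errors, a condition on the correlations of the perturbations alone gives a dimension-free asymptotic rate (Theorem 3). With constant step-sizes, its worst case improves on those of KW and Hadamard cycles by a factor of order $p/\log\kappa$.

## 2. Simultaneous Perturbations on Convex Objectives

Let $L:\mathbb R^p\to\mathbb R$ have gradient $f$ and finite infimum $L^*$. Write $\|v\|_A^2=v^TAv$. We use the following assumptions, the second only where stated.

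(A1) $L$ is convex, and for some positive definite $H$ with $\operatorname{tr}H\le\tau$,
$$L(y)\le L(x)+f(x)^T(y-x)+\tfrac12\|y-x\|_H^2\quad\text{for all }x,y.$$

(A2) $\|f(x)\|^2\ge2\mu(L(x)-L^*)$ for all $x$, where $\kappa=\tau/\mu\ge2$.

For twice differentiable $L$, (A1) says that $0\preceq\nabla^2L\preceq H$. Strong convexity implies (A2). The algorithm never needs to know $H$. Applying [9, Theorem 2.1.5] to $L(H^{-1/2}\cdot)$ gives
$$\|f(x)-f(y)\|_{H^{-1}}^2\le(f(x)-f(y))^T(x-y),\tag{1}$$
and hence $\|f(x)-f(y)\|_{H^{-1}}\le\|x-y\|_H$. Minimizing the bound in (A1) over $y$ gives
$$\|f(x)\|_{H^{-1}}^2\le2(L(x)-L^*).\tag{2}$$

Given perturbations $d_n\in\mathbb R^p$ and measurements $y_n^\pm=L(x_n\pm c_nd_n)+e_n^\pm$, the algorithm is
$$x_{n+1}=x_n-a_n\sigma_nd_n,\qquad\sigma_n=\frac{y_n^+-y_n^-}{2c_n}=d_n^Tf(x_n)+\epsilon_n.\tag{3}$$
This is the random directions algorithm, and it is SPSA when $d_n\in\{\pm1\}^p$. Put $h_n=d_n^THd_n$ and $\Delta_n=L(x_n)-L^*$. Under (A1), the error satisfies
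$$|\epsilon_n|\le\frac{c_nh_n}4+\frac{|e_n^+-e_n^-|}{2c_n}.$$
If $a_nh_n\le1$, then (A1) also gives
$$\Delta_{n+1}\le\Delta_n-a_n\sigma_n(\sigma_n-\epsilon_n)+\tfrac12a_n\sigma_n^2\le\Delta_n-\tfrac14a_n\sigma_n^2+a_n\epsilon_n^2.\tag{4}$$

A *Bernoulli path* is a sequence $\{d_n\}$ whose entries are independent uniform signs. Suppose that $L$ is fixed before such a path is drawn, $\epsilon_n=0$, and $a_n=1/(3\tau)$. Since $E[(d_n^Tv)^2h_n]\le3\tau\|v\|^2$, taking expectations in (A1) gives the familiar bound
$$\sum_nE\|f(x_n)\|^2\le6\tau\Delta_0.\tag{5}$$
We seek a sample-path version of (5). Inequality (4) controls only the measured slopes. We must therefore show that no convex function can keep its gradient nearly orthogonal to the successive perturbations.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. A Sample-Path Descent Inequality

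Divide $N=bM$ consecutive indices into $M$ consecutive groups $I_0,\dots,I_{M-1}$ of length $b$, and put
$$S_t=\frac1b\sum_{n\in I_t}d_nd_n^T.$$
For a sequence $g=(g_0,\dots,g_{M-1})$ in $\mathbb R^p$, define
$$\|g\|^2=\sum_t\|g_t\|^2,\qquad\|g\|_S^2=\sum_tg_t^TS_tg_t,$$
$$\mathcal E(g)=\sum_{s<t}\frac{\|g_t-g_s\|_{H^{-1}}^2}{(t-s)^2}+\frac1M\sum_t\|g_t\|_{H^{-1}}^2.$$

**Definition 1.** Let $K\ge1$. The block $d_0,\dots,d_{N-1}$ is *$K$-regular for $H$* if the following conditions hold.

(C1) $\operatorname{tr}(HS_t)\le K\tau$ for every $t$.

(C2) $\|g\|_S^2\le K(\|g\|^2+\tau\mathcal E(g))$ for every $g$.

(C3) $\|g\|^2\le K(\|g\|_S^2+\tau\mathcal E(g))$ for every $g$.

These conditions involve neither $L$ nor the iterates. Given $H$, they can be checked by computing eigenvalues. Condition (C3) says that a sequence can hide from the perturbations only if it is rough in the sense of $\mathcal E$.

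**Theorem 1.** *Suppose that (A1) holds and the block is $K$-regular for $H$. Let $0<a\le1/(Kb\tau)$ and $a/2\le a_n\le a$. Then, for every $x_0$ and all errors $\epsilon_n$,*
$$\sum_{n<N}\|f(x_n)\|^2\le10^4K^2\Big(\frac{\Delta_0}a+\sum_{n<N}\epsilon_n^2\Big).$$

The main step is to sum (1) over all pairs of times against a positive kernel, a device that goes back to the multipliers of Zames and Falb [20]. With the kernel $(t-s)^{-2}$, the left side becomes the roughness of the gradient sequence. The right side pairs the steps with a discrete Hilbert transform of that sequence.

*Proof.* Put $D=\Delta_0+a\sum_n\epsilon_n^2$ and $U^2=D/(ab)$. By (C1), $a\sum_{n\in I_t}h_n\le1$ for every $t$. Hence (4) gives
$$\Delta_n\le D,\qquad\sum_n\sigma_n^2\le8bU^2,\qquad\sum_n\epsilon_n^2\le bU^2.\tag{6}$$

Let $X_t=x_{bt}$ and $G_t=f(X_t)$ for $0\le t<M$. For $n\in I_t$,
$$\|f(x_n)-G_t\|_{H^{-1}}^2\le\|x_n-X_t\|_H^2\le a^2\sum_{j\in I_t}h_j\sum_{j\in I_t}\sigma_j^2\le a\sum_{j\in I_t}\sigma_j^2.$$
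We have $(d_n^Tv)^2\le h_n\|v\|^2_{H^{-1}}$ and $\|v\|^2\le\tau\|v\|^2_{H^{-1}}$. Therefore
$$\sum_t\sum_{n\in I_t}\big(d_n^T(f(x_n)-G_t)\big)^2\le8bU^2,\qquad\sum_t\sum_{n\in I_t}\|f(x_n)-G_t\|^2\le8bU^2.\tag{7}$$
From (2), (6) and (7),
$$\|G\|_S\le(2\sqrt8+1)U\le7U,\qquad\frac\tau M\sum_t\|G_t\|^2_{H^{-1}}\le2\tau D\le2U^2.\tag{8}$$

Next we bound the roughness of $G$. Extend $X$ and $G$ to the cyclic group $\mathbb Z_{2M}$ by $X_{2M-1-t}=X_t$ and $G_{2M-1-t}=G_t$. For sequences on this group, define
$$\mathcal R(g)=\sum_{t\in\mathbb Z_{2M}}\sum_{k=1}^M\frac{\|g_{t+k}-g_t\|_{H^{-1}}^2}{k^2},$$
$$\|g\|_\circ^2=\sum_{t\in\mathbb Z_{2M}}\Big(\|g_t\|^2+\frac\tau M\|g_t\|_{H^{-1}}^2\Big)+\tau\mathcal R(g).$$
The quantities $\|g\|$, $\|g\|_S$ and $\mathcal E(g)$ continue to refer to the indices $0\le t<M$, so that $\|g\|^2+\tau\mathcal E(g)\le\|g\|_\circ^2$. Put $Y=\|G\|_\circ$.

Apply (1) to each term of $\mathcal R(G)$, and write $X_{t+k}-X_t$ as a sum of increments. This gives
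$$\mathcal R(G)\le\sum_{t\in\mathbb Z_{2M}}\tilde G_t^T(X_{t+1}-X_t),\qquad\tilde G_t=\sum_{k=1}^M\frac1{k^2}\sum_{j=0}^{k-1}(G_{t-j+k}-G_{t-j}).$$
The map $G\mapsto\tilde G$ is a scalar convolution. Its multiplier vanishes at frequency $0$. For $0<|\theta|\le\pi$, its modulus is
$$\sum_{k=1}^M\frac{2-2\cos k\theta}{k^2|e^{i\theta}-1|}\le\frac{\pi|\theta|}{2\sin(|\theta|/2)}<5,$$
because $\sum_{k\ge1}(2-2\cos k\theta)/k^2=\pi|\theta|-\theta^2/2$. Different frequencies are orthogonal for $\|\cdot\|_\circ$, so $\|\tilde G\|_\circ\le5Y$.

Let $w_t=\tilde G_t-\tilde G_{2M-2-t}$. Reflections preserve $\|\cdot\|_\circ$, so $\|w\|_\circ\le10Y$. By (C2), $\|w\|_S\le10\sqrt K\,Y$. We now pair each increment with its reflection, noting that $w_{M-1}=0$, and obtain
$$\tau\mathcal R(G)\le-\tau\sum_{t<M}\sum_{n\in I_t}a_n\sigma_nd_n^Tw_t\le\tau ab\sqrt8\,U\|w\|_S\le30UY.\tag{9}$$

By (C3), (8) and (9), $\|G\|^2\le K(51U^2+30UY)$. Hence
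$$Y^2\le2\|G\|^2+4U^2+30UY\le K(106U^2+90UY),$$
which forces $Y\le92KU$. Finally, (7) gives
$$\sum_{n<N}\|f(x_n)\|^2\le2b\|G\|^2+16bU^2\le b(Y^2+16U^2)\le10^4K^2D/a.\qquad\square$$

**Corollary 1.** *Suppose in addition that (A2) holds, $a=1/(Kb\tau)$, and $M\ge2\cdot10^4K^3\kappa$. Then*
$$\Delta_N\le\tfrac14\Delta_0+\tfrac54a\sum_{n<N}\epsilon_n^2.\tag{10}$$

*Proof.* By Theorem 1 and (A2), some $n<N$ has $\Delta_n\le10^4K^2D/(2\mu aN)\le D/4$. Apply (4) from time $n$ to time $N$. □

## 4. Efficiency of SPSA

We first show that random blocks are regular. We use the following standard facts, in which $\xi$ is a vector of independent uniform signs and $\gamma$ is a standard Gaussian vector.

(F1) For convex $\Phi$, Jensen's inequality gives $E\Phi(\xi)\le E\Phi(\sqrt{\pi/2}\,\gamma)$. If $\Phi\ge0$ is $\ell$-Lipschitz, Gaussian concentration gives $(E\Phi(\gamma)^q)^{1/q}\le E\Phi(\gamma)+C\ell\sqrt q$ for $q\ge1$.

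(F2) [2, Theorem 3.1] Let $X$ have $N$ rows and independent centered Gaussian entries. Suppose that the variances sum to at most $v_1$ in each row and $v_2$ in each column, and that each is at most $v_*$. Then $E\|X\|\le C(\sqrt{v_1}+\sqrt{v_2}+\sqrt{v_*\log N})$.

(F3) [4, Theorem 8.11] For matrices $A_{ij}$, convex $\Phi$, and an independent copy $\xi'$ of $\xi$,
$$E\,\Phi\Big(\sum_{i\ne j}\xi_i\xi_jA_{ij}\Big)\le E\,\Phi\Big(4\sum_{i,j}\xi_i\xi_j'A_{ij}\Big).$$

(F4) [7] If $X=\sum_i\xi_iA_i$ has at most $2^b$ rows and at most $2^b$ columns, the noncommutative Khintchine inequality gives
$$(E\|X\|^{2b})^{1/b}\le Cb\max\{\|EX^TX\|,\|EXX^T\|\}.$$

**Proposition 1.** *There is an absolute constant $K$ with the following property. Let $M\ge4$ be a power of two, $b=2\log_2M$, and $N=bM$. Let $H$ be positive definite with $\operatorname{tr}H\le\tau$. If the entries of $d_0,\dots,d_{N-1}$ are $4b$-wise independent uniform signs, then the block is $K$-regular for $H$ with probability at least $1-M^{-6}$.*

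*Proof.* Note that $N\le2^b$. Let $(\lambda_i,u_i)$ be orthonormal eigenpairs of $H$. Fix an absolute constant $\beta\ge1$, to be chosen below. Let $T_i$ be the power of two in $[\beta\tau/\lambda_i,2\beta\tau/\lambda_i)$. Then $\sum_i1/T_i\le1/\beta$.

*Step 1: reduction to two matrices.* Consider the pairs $(i,J)$, where $J$ is a dyadic interval of $\{0,\dots,M-1\}$ with $|J|\le T_i$. Call $\log_2(T_i/|J|)$ the *order* of the pair. Let $Z$ have a row for each $n$ and a column for each pair. For $n\in I_t$, its entries are
$$Z_{n,(i,J)}=\frac{u_i^Td_n}{\sqrt{bT_i}}\,1_J(t).$$
Let $W$ consist of the columns of order zero. There are at most $M$ of them, and statements about $W$ are vacuous if there are none. If
$$g_t=\sum_{(i,J)}z_{i,J}\,T_i^{-1/2}1_J(t)\,u_i,\tag{11}$$
then $\|g\|_S=\|Zz\|$.

Every $g$ has such a representation. For dyadic $k\le M$, let $P_k$ average over the dyadic intervals of length $k$, and put $P_k=0$ for $k>M$. Expand the scalar sequence $v=(u_i^Tg_t)_t$ orthogonally as
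$$v=P_{T_i}v+\sum_{k<T_i}(P_k-P_{2k})v,$$
with $k$ dyadic. The first terms define coefficients $z^0$ of order zero, and the others define coefficients $z^1$ of positive order. A term that is constant on intervals of length $k$ contributes $T_i/k$ times its squared norm to $\|z\|^2$. Thus $\|z^0\|\le\|g\|\le\|z\|$.

For $k<M$, the pairwise formula for a variance gives
$$\frac1k\|(P_k-P_{2k})v\|^2\le\frac1k\|v-P_{2k}v\|^2\le\frac1{2k^2}\sum_{0<t-s<2k}(v_t-v_s)^2.$$
For $k=M$, the left side is at most $\|v\|^2/M$. Summing over dyadic $k$ and over $i$, we get
$$\|z^1\|^2\le6\beta\tau\,\mathcal E(g).$$

Now suppose that
$$\|Z\|\le C,\qquad W^TW\succeq\tfrac12I.\tag{12}$$
Then $\|g\|_S\le C\|z\|$ and $\|z^0\|\le\sqrt2(\|g\|_S+C\|z^1\|)$. These give (C2) and (C3), with $K$ depending only on $C$ and $\beta$.

*Step 2: moments for independent signs.* Write $[X]=(E\|X\|^{2b})^{1/2b}$. For $A\succeq0$, the quantity $\sqrt{\operatorname{tr}(AS_t)}$ is a convex function of the perturbations, with Lipschitz constant $\sqrt{\|A\|/b}$. By (F1),
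$$[\operatorname{tr}(AS_t)]\le C\operatorname{tr}A.\tag{13}$$

For $0\le r<b$, let $Z_r$ consist of the columns whose order is congruent to $r$ modulo $b$. There are at most $1+\log_2M\le b$ interval lengths, so each variable $u_i^Td_n$ occurs at most once in $Z_r$. If the $d_n$ are replaced by standard Gaussian vectors, $Z_r$ therefore has independent entries, with
$$v_1\le1/b,\qquad v_2\le2^{-r},\qquad v_*\le2^{-r}/b.$$
By (F1) and (F2), $[Z_r]^2\le C(2^{-r}+1/b)$. Since $\|Z\|^2\le\sum_r\|Z_r\|^2$,
$$[Z]\le C.\tag{14}$$

We have $EW^TW=I$, and squares of signs equal one. Hence (F3) gives $[W^TW-I]\le4[W^TW']$, where primes denote an independent copy. Put $A=\sum_{T_i\le M}u_iu_i^T/T_i$, so that $\operatorname{tr}A\le1/\beta$.

Condition on the copy and let $X=W^TW'$. Since $EWW^T=(\operatorname{tr}A/b)I$, we have $\|EX^TX\|\le\|W'\|^2/(b\beta)$. The matrix $EXX^T$ is diagonal, and its $(i,J)$ entry is
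$$\frac1{bT_i}\sum_{t\in J}\operatorname{tr}(AS_t')\le\frac1b\max_t\operatorname{tr}(AS'_t).$$
Apply (F4), and average over the copy using (13) and (14). The maximum over $t$ costs a factor $M^{1/2b}\le2$. We obtain
$$[W^TW-I]\le C/\sqrt\beta.\tag{15}$$

*Step 3: limited independence.* A matrix $X$ of rank at most $2^b$ satisfies
$$\|X\|^{2b}\le\operatorname{tr}\big((X^TX)^b\big)\le2^b\|X\|^{2b}.$$
In each of (13)–(15), the middle expression is a polynomial of degree at most $4b$ in the signs. These three bounds therefore hold, up to a factor $\sqrt2$, for $4b$-wise independent signs.

Choose $\beta$ so that the resulting bound in (15) is at most $1/8$. By Markov's inequality, each of the $M+2$ quantities $\operatorname{tr}(HS_t)$, $\|Z\|$ and $\|W^TW-I\|$ exceeds four times its bound with probability at most $16^{-b}=M^{-8}$. Outside these events, (C1) and (12) hold. □

From now on $K$ is this constant. Combining Proposition 1 with Section 3 proves the sample-path form of (5).

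**Theorem 2.** *Fix $H$, $M$, $b$ and $N$ as in Proposition 1, and let $a_n=1/(Kb\tau)$. With probability at least $1-N^{-3}$, a Bernoulli path has the following property. For every $L$ satisfying (A1) with this $H$, every $x_0$, and all errors,*
$$\frac1N\sum_{n<N}\|f(x_n)\|^2\le C\Big(\frac{\tau\log N}N\,\Delta_0+\frac1N\sum_{n<N}\epsilon_n^2\Big).$$
*If also (A2) holds and $M\ge2\cdot10^4K^3\kappa$, then the same $N$ perturbations may be repeated forever, and (10) holds over every period.*

The objective, the starting point and the noise in Theorem 2 may all depend on the entire path. Only $H$ is fixed in advance. We now remove that restriction.

**Definition 2.** A sequence in $\{\pm1\}^p$ is *$k$-balanced* if, for every nonempty set $B$ of at most $k$ pairs $(j,i)$ with $j\ge0$ and $1\le i\le p$,
$$\lim_{T\to\infty}\frac1T\sum_{n<T}\ \prod_{(j,i)\in B}d_{n+j}^{\,i}=0.$$

For $k=2$, this includes the requirement that the matrix $d_nd_n^T-I$ studied in [18] average to zero.

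**Theorem 3.** *Given $\tau$ and $\kappa\ge2$, let $M$ be the least power of two with $M\ge2\cdot10^4K^3\kappa$. Put $b=2\log_2M$, $N=bM$, and $a_n=a=1/(Kb\tau)$. Let $\{d_n\}$ be any $4b$-balanced sequence, and suppose that $\epsilon_n=O(4^{-n/N})$. Then, for every $H$, every $L$ satisfying (A1–2), and every $x_0$,*
$$\limsup_{n\to\infty}\frac1n\ln\Delta_n\le-\frac1N\le-\frac c{\kappa\log\kappa}.$$

The error condition holds, for example, with exact measurements and $c_n=4^{-n/N}$.

*Proof.* Fix $H$ and $L$, and let $V_n=\sqrt{2\Delta_n}$. By (A1) and (2), the function $\sqrt{2(L-L^*)}$ is 1-Lipschitz for $\|\cdot\|_H$, and $|d_n^Tf(x_n)|\le\sqrt{h_n}\,V_n$. So every step satisfies
$$V_{n+1}\le(1+ah_n)(V_n+\sqrt a\,|\epsilon_n|).\tag{16}$$

Define a function $F$ on blocks of length $N$. It equals $-\ln2$ if the block is $K$-regular for $H$, and otherwise it equals the sum of $ah_j$ over the block. Let $F_n$ be its value on $d_n,\dots,d_{n+N-1}$. By (10) and (16),
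$$V_{n+N}\le e^{F_n}(V_n+\eta_n),\qquad\eta_n=4\sqrt a\sum_{j=n}^{n+N-1}|\epsilon_j|.$$
Choose $R>0$ with $\eta_n\le\frac12R\,4^{-n/N}$ for all $n$, and put $\tilde V_n=V_n+R\,4^{-n/N}$. Since $e^{F_n}\ge\frac12$,
$$\ln\tilde V_{n+N}-\ln\tilde V_n\le F_n.\tag{17}$$

Under any $4b$-wise independent law of uniform signs, $Eh_j^2\le3\tau^2$. Proposition 1 and the Cauchy–Schwarz inequality then give
$$EF\le-(1-M^{-6})\ln2+M^{-3}\sqrt3\,aN\tau\le-\tfrac12,$$
because $aN\tau\le M$. There are finitely many blocks. By Definition 2, every limit point of their empirical distributions is such a law. Hence $\limsup_TT^{-1}\sum_{n<T}F_n\le-\frac12$.

Summing (17) over $n<T$ gives
$$\sum_{n=T}^{T+N-1}\ln\tilde V_n\le-T/2+o(T).$$
By (16), $\tilde V_{n+1}\le(2+ap\tau)\tilde V_n$. Therefore $N\ln\tilde V_{T+N}\le-T/2+o(T)$, and the theorem follows from $\Delta_n\le\tilde V_n^2$. □

By the strong law of large numbers, almost every Bernoulli path is $k$-balanced for all $k$. Thus a single null set serves for all objectives. In fact no randomness is needed.

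**Proposition 2.** *Let $\pi_i$ be the $i$th prime. The sequence $d_n^{\,i}=(-1)^{\lfloor n^k\sqrt{\pi_i}\rfloor}$ is $k$-balanced.*

*Proof.* Fix $B$ and integers $m_{ji}$, $(j,i)\in B$, not all zero. In the polynomial $\frac12\sum_Bm_{ji}\sqrt{\pi_i}\,(n+j)^k$, the coefficient of $n^{k-l}$ is
$$\frac12\binom kl\sum_i\sqrt{\pi_i}\sum_jm_{ji}\,j^l.$$
At most $k$ lags occur for each $i$. By the Vandermonde determinant, some inner sum is nonzero for some $l<k$. That coefficient is irrational, because $1,\sqrt{\pi_1},\dots,\sqrt{\pi_p}$ are linearly independent over $\mathbb Q$.

By Weyl's polynomial theorem and Weyl's criterion [5], the vectors $\big(\frac12\sqrt{\pi_i}(n+j)^k\big)_{(j,i)\in B}$ are equidistributed modulo one. The product in Definition 2 is a Riemann integrable function of this vector, with integral zero. □

Theorem 3 is asymptotic, and its transient must depend on $p$. Indeed, $L$ may vary only along a direction orthogonal to the first $p-1$ perturbations. A polynomial transient is attainable, however.

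**Proposition 3.** *With the parameters of Theorem 3 and $\epsilon_n=0$, there is a list of $m=O(\kappa^2p^4\log2p)$ blocks such that $\Delta_{mN}\le e^{-m/2}\Delta_0$ for every $x_0$ and every $L$ satisfying (A1–2) with $\operatorname{tr}H\le\tau/2$.*

*Proof.* Round the entries of $H$ symmetrically to the nearest multiples of $\tau/(4p^2)$, and add $\tau I/(4p)$. The result dominates $H$, has trace at most $\tau$, and lies in a fixed set of $\exp(O(p^2\log2p))$ matrices. For each of these matrices, the function $F$ above takes values in $[-1,pM]$ and has mean at most $-\frac12$ on a Bernoulli block.

By Hoeffding's inequality and a union bound, some list of $m$ blocks gives $F$ an average of at most $-\frac14$ for all these matrices. Multiply the bounds $V_{n+N}\le e^{F_n}V_n$ over the list. □

## 5. Some Remarks on the Perturbations and the Hypotheses

Correlations of order two do not account for efficiency. Let $d_n$ cycle through the rows of a Hadamard matrix of order $p\ge2$, and let $u_1,u_2$ be two normalized rows. For $\kappa\ge8$, take
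$$L(x)=\tfrac\tau4(u_1^Tx)^2+\tfrac\mu2(u_2^Tx)^2,$$
which satisfies (A1–2). With exact measurements, one cycle with step-size $a$ equals one KW step with step-size $ap$. It multiplies the two components by $1-ap\tau/2$ and $1-ap\mu$. Convergence forces $ap<4/\tau$, so both methods need $\Omega(p\kappa)$ measurements to halve the second component. Theorem 3 needs $O(\kappa\log\kappa)$.

Multiplying each $d_n$ in this example by an independent sign leaves the iterates unchanged and makes the sequence 3-balanced almost surely. So balance of order three is not enough either.

Next we show that the logarithm separating Theorem 2 from (5) is real. It comes from triangular truncation, which also produces the logarithms in the analysis of cyclic relaxation [11, 16].

**Theorem 4.** *There is $c>0$ such that, for large $p$ and $N=\lfloor cp\ln p\rfloor$, a Bernoulli path has the following property with probability at least $3/4$. For every constant step-size $a>0$, there is a quadratic $L(x)=\frac12x^TAx$ with $\frac16I\preceq A\preceq I$ for which (3), with exact measurements and $x_0=(1,0,\dots,0)^T$, has $\Delta_n\ge\Delta_0/4$ for all $n\le N$.*

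Here $H=I$, $\tau=p$, and $\|f(x_n)\|^2\ge\Delta_0/12$. The bound of Theorem 2 is therefore attained up to a constant.

*Proof.* We use a comparison sequence. Suppose that $ad_n^TAd_n\le1$ for all $n$, and let $\bar x_0=x_0$ and $\bar x_{n+1}=\bar x_n+t_nd_n$. Then $x_n-\bar x_n$ obeys (3) with errors $d_n^TA\bar x_n+t_n/a$. By (4), for $n\le N$,
$$L(x_n-\bar x_n)\le a\sum_{j<N}(d_j^TA\bar x_j+t_j/a)^2.\tag{18}$$

If $ap\ge2$, take $A=I$; then $\|x_n\|$ never decreases. If $ap\le1/\ln p$, take $A=I$ and $t_n=0$; then (18) gives $\|x_n-x_0\|^2\le2c$. It remains to treat $1/\ln p<ap<2$.

The sign of $d_n$ does not affect the recursion. We may therefore write $d_n=(1,v_n)$, with $v_n$ independent and uniform in $\{\pm1\}^m$, where $m=p-1\le N/3$. Let $\xi_n$ be further independent signs. For $0\le j,k<N$, define
$$Q_{jk}=\frac2N\sum_{l=1}^m\sin\frac{2\pi l(j-k)}N,\qquad B=\frac1m\sum_{j,k}Q_{jk}\,\xi_k(v_jv_k^T+v_kv_j^T).$$
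The matrix $Q$ is antisymmetric, with norm one and rank $2m$. Let $P$ project onto its range, let $V$ have columns $v_n$, and let $\Xi=\operatorname{diag}(\xi_n)$. Then $\|B\|\le2\|VP\|\,\|V\Xi P\|/m$. Comparing each factor with an $m\times2m$ Gaussian matrix by (F1), we get $E\|B\|^4\le C$.

Choose $C_0$ so that $\|B\|\le C_0$ with probability at least $7/8$, and put
$$A=\tfrac13\operatorname{diag}\big(1,\ I+B/(2C_0)\big).$$
On that event $\frac16I\preceq A\preceq\frac12I$, so (18) applies.

Take $t_n=-\eta\xi_n$, with $\eta$ to be chosen. With $\zeta_n=\sum_{k<n}\xi_k$ and $w_n=\sum_{k<n}\xi_kv_k$,
$$3d_n^TA\bar x_n=1-\eta\zeta_n-\eta v_n^Tw_n-\frac\eta{2C_0}v_n^TBw_n.\tag{19}$$
Both $\zeta_n$ and $v_n^Tw_n$ have mean square at most $Nm$. We show that the last term can cancel the first.

Let $B_n$ be the average of $B$ over $v_n$, and let $\phi=\sum_kQ_{nk}(\xi_k-\xi_n)v_k$. Then $B=B_n+(v_n\phi^T+\phi v_n^T)/m$, and $(B_n,\phi,w_n)$ is independent of $v_n$. Thus
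$$v_n^TBw_n=v_n^TB_nw_n+\frac1m(v_n^T\phi)(v_n^Tw_n)+\phi^Tw_n.$$
We have $E\|B_n\|^4\le C$, $E\|\phi\|^4\le Cm^2$, and $E\|w_n\|^4\le C(Nm)^2$. So the first two terms have mean square at most $CNm$.

In $\phi^Tw_n$, the products $v_k^Tv_j$ with $k\ne j$ contribute mean square at most $8Nm$. Those with $k=j$ contribute
$$mq_n-m\xi_n\sum_{k<n}Q_{nk}\xi_k,\qquad q_n=\sum_{k<n}Q_{nk},$$
and the second part has mean square at most $m^2$. Summing the sines gives
$$q_n=\bar q-\sum_{l=1}^m\frac{\cos((2n+1)\pi l/N)}{N\sin(\pi l/N)},\qquad\bar q=\frac1N\sum_{l=1}^m\cot\frac{\pi l}N\ge\frac{\ln p}{2\pi}.$$
The cosines are orthogonal over $0\le n<N$, and $N\sin(\pi l/N)\ge2l$. Hence $\sum_n(q_n-\bar q)^2\le N$. Altogether,
$$\sum_{n<N}E(v_n^TBw_n-m\bar q)^2\le CN^2m.$$

Choose $\eta=2C_0/(m\bar q)\le C/(p\ln p)$. For every $a$ in the present range, the right side of (18) is at most
$$\frac4p\sum_{n<N}(d_n^TA\bar x_n)^2+2N\eta^2p\ln p.$$
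This quantity does not depend on $a$. By (19), its expectation is at most $C(c^2+c)$. For small $c$, it is therefore at most $1/96$ with probability at least $15/16$.

By Kolmogorov's inequality, for large $p$ we also have $\max_{n\le N}\eta|\zeta_n|\le\frac14$ with probability at least $15/16$. On these three events, the first coordinate of $\bar x_n$ is at least $\frac34$, and that of $x_n$ differs from it by at most $\frac14$. Hence $\Delta_n\ge\frac1{24}=\Delta_0/4$. □

The proof of (5) does not use convexity. Theorem 2 needs it: without convexity, the factor $\log N$ would have to grow at least like $N^{1/3}$.

**Proposition 4.** *There are $c,C>0$ such that, for large $p$, $N=\lfloor cp^{3/2}\rfloor$ and $H=C\operatorname{diag}(p,1,\dots,1)$, a Bernoulli path has the following property with probability at least $1-p^{-1/2}$. For every constant step-size $a>0$, there are $x_0$ and a function $L$, bounded below and satisfying (A1) except for convexity, for which (3) with $\epsilon_n=0$ has $\|f(x_n)\|^2\ge c\Delta_0>0$ for all $n\le N$.*

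*Proof.* Let $\delta=p^{-3/2}$. If $a\le\delta$, then $aN\le c$, and we use $A=I$ and $t_n=0$ in (18) as before. Otherwise put $s=\delta/a\le1$, normalize $d_n=-(1,v_n)$, and write $x=(t,y)$.

Let $y(t)$, $0\le t\le N\delta$, start at zero and have slope $v_n$ on $[n\delta,(n+1)\delta]$. By Kolmogorov's inequality, $\|y(t)\|\le1$ throughout, with probability at least $1-\delta^2Np\ge1-p^{-1/2}$.

Cover this interval by pieces of $\lfloor p/4\rfloor$ steps. At each endpoint, choose a unit vector in $\mathbb R^{p-1}$ orthogonal to the previous choice and to all $v_n$ in the two adjacent pieces. Rotate smoothly from each choice to the next within their plane, coming to rest at the endpoints, and extend by constants. This gives a unit vector $u(t)$ on $\mathbb R$ with $\|u'\|\le C\sqrt p$ and $\|u''\|\le Cp$. It satisfies $u^Tv_n=0$ on $[n\delta,(n+1)\delta]$.

On $[0,N\delta]$, put $\psi(t)=-st-u(t)^Ty(t)$, so that $\psi'=-s-(u')^Ty$. Then $|\psi|\le C$, $|\psi'|\le C\sqrt p$, and $\psi'$ is $Cp$-Lipschitz. Extend $\psi$ to $\mathbb R$ with bounds of the same form, by bringing $\psi'$ linearly to zero over length $p^{-1/2}$ at each end.

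Let $\chi$ be a fixed smooth function with compact support that equals one on $[0,1]$, and set
$$L(t,y)=\psi(t)+\chi(\|y\|^2)\,u(t)^Ty.$$
Then $|L|\le C$. The $tt$, $ty$ and $yy$ blocks of the Hessian have norms at most $Cp$, $C\sqrt p$ and $C$ almost everywhere, which gives the inequality in (A1).

At $(t,y(t))$, the gradient is $(-s,u(t))$, whose norm is at least one. Starting from $x_0=0$, induction gives $\sigma_n=s$ and $x_n=(n\delta,y(n\delta))$. □

Finally, Theorem 1 applies to other random directions. Suppose that the $d_n$ are independent, with $Ed_nd_n^T=I$ and $h_n\le\tau$. Take $\beta=1$ in Step 1 of Proposition 1, which is valid for every $b$. Then $Z$ has at most $2pM$ columns, and its rows have squared norm at most $\rho=\log_2(2M)/b$. Also $EW^TW=I$. Grouping (11) by order shows that $\|EZ^TZ\|\le\sum_{r\ge0}2^{-r}=2$.

The matrix Chernoff inequalities [17, Theorem 1.1] now give
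$$\Pr(\|Z\|^2>12)\le2pM\,2^{-12/\rho},\qquad\Pr(W^TW\not\succeq\tfrac12I)\le Me^{-1/(8\rho)}.$$
Condition (C1) is automatic. For $b\ge C\log M\log(pM)$, the block is therefore regular, with an absolute constant, with probability at least $\frac12$.

In particular, let $d_n$ be $\sqrt p$ times a coordinate vector, and let $\tau\ge p\max_iH_{ii}$. Choose the coordinates in any fixed order in which all words of a given length have equal limiting frequency. With $a=1/(Kb\tau)$ and exact partial derivatives, no step increases $L$, and (10) applies to at least half of the windows. Summing over windows as in Theorem 3 gives, under (A1–2),
$$\limsup_{n\to\infty}\frac1n\ln\Delta_n\le-\frac c{\kappa\log\kappa\,\log(p\kappa)}.$$
This is within two logarithms of the rate $1/\kappa$ of randomized coordinate descent [10]. Sun and Ye [16] asked whether a deterministic variant can come close to that rate. For the asymptotic rate on this class, the answer is yes.

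## 6. Conclusion

On convex objectives with a common Hessian bound, the efficiency of SPSA is a property of the perturbation path. It follows from matrix inequalities that do not involve the trajectory. Asymptotically, under (A2) and with geometrically decaying errors, it follows from the vanishing of correlations up to logarithmic order. For Bernoulli paths, the worst-case cost of letting the objective depend on the path is exactly one logarithm.

Our conditions are sufficient, and we have not shown them to be necessary. It remains open whether some specially designed sequence avoids the logarithm in Theorem 3, and what the least sufficient order of balance is.
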